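# The Exact Rate of Least Squares after Donor-Averaging Imputation of Missing Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Missing covariates are often replaced by weighted averages of donor values before a linear model is fitted. The PRIME method of Zhan, Li and Zhang builds the weights from random projections, with the aims of avoiding the curse of dimensionality and dispensing with complete cases. We determine how far such methods can be improved. We allow any nonnegative weights that sum to one and depend only on the missing patterns, the columns observed for the recipient, and random numbers. We assume a fixed number of bounded, well-conditioned covariates, missing completely at random and each observed with probability bounded below. We then find the order of the best worst-case least-squares error for every sample size and pattern distribution. For a fixed pattern distribution with complete cases, it is $n^{-1/2}+n^{-2/(d+2)}$, where $d$ is the largest number of covariates observed in an incomplete row. Without complete cases, every such rule is inconsistent for some distribution. The lower bound uses finitely many distributions with quadratic conditional means. The upper bound needs no smoothness and is attained by a new random-cell imputation. We also show that Gaussian-kernel PRIME can be inconsistent throughout its proposed bandwidth range when $d\ge4$.

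**Keywords:** missing covariates, donor imputation, linear regression, lower bound, curse of dimensionality

## 1 Introduction

A common way to run a regression on incomplete records is to fill each gap with an average of values from similar subjects, called donors. Kernel imputation, nearest-neighbour imputation [1] and adjustment-cell hot decks [2] all work in this way. Similar subjects are scarce when there are many covariates. Zhan et al. [3] therefore proposed projective resampling imputation mean estimation (PRIME), which weights donors by a geometric mean of kernels along random directions. They state that least squares on the completed data is consistent, and they present the method as addressing both dimensionality and the absence of complete cases.

Several particular donor rules are known to have difficulties. Abadie and Imbens [4] showed that matching estimators of treatment effects need not be root-$n$ consistent. Closest to our problem, Hirukawa and Prokhorov [5] showed that least squares with a regressor imputed from a fixed number of neighbours is inconsistent, and they proposed bias corrections. Hirukawa et al. [6] derived the asymptotic distribution with a kernel-imputed regressor. Bias caused by the variance of a first-step kernel estimate is also well studied; see Cattaneo and Jansson [7].

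However, these results concern specified weights, and better weights might remove the problem. General minimax theory does not decide the matter. Over all estimators, Risebrow and Berrett [8] obtain parametric rates, governed by how often covariates are observed singly and in pairs. To our knowledge, the best rate attainable by donor averaging has not been determined.

In this study we determine it. First, we prove a finite-sample lower bound, with explicit constants, for all convex weights computed from the columns that the recipient has observed. The weights are not assumed to be local. We show that accurate coefficients force them to be both local and spread out, and that these requirements conflict. Second, we attain the bound without assuming that the covariates have a density or smooth conditional means. Third, we compute an explicit incorrect limit for PRIME.

The lower bound borrows Korovkin's test functions $1,x,x^2$ [9]. It ends with a volume argument of a kind that Cytrynbaum [10] applies to all matched-pair designs. The upper bound combines Minty's change of variables [11] with Zinkevich's online gradient method [12]. Randomization is also used to obtain second-order accuracy in the dual quantization of Pagès and Wilbertz [13]. Our construction has the additional constraint that each cell be represented by its own mean.

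Section 2 defines the class of rules and the new imputation. Section 3 states the results, Section 4 works out three scenarios, and Section 5 concludes. All proofs are in the Appendix.

## 2 Donor-averaging imputation

### 2.1 Model and estimation

Let $p\ge2$, write $[p]=\{1,\dots,p\}$, and consider
$$Y_i=\boldsymbol X_i^\top\beta_0+\varepsilon_i,\qquad i=1,\dots,n.$$
The response is always observed. The pattern $A_i\subseteq[p]$ lists the covariates observed for unit $i$. The completed matrix $Z$ has entries
$$Z_{ij}=X_{ij}\quad(j\in A_i),\qquad Z_{ij}=\sum_{k=1}^n w_{ijk}X_{kj}\quad(j\notin A_i).$$
We call the imputation a *donor rule* if it satisfies two conditions.

**(D1)** $w_{ijk}\ge0$, $\sum_kw_{ijk}=1$, and $w_{ijk}=0$ unless $j\in A_k$.

**(D2)** The weights of unit $i$ are measurable functions of all the patterns, the entries $\{X_{kl}:k\le n,\ l\in A_i\cap A_k\}$, and a random seed independent of the data.

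A column with no observed entry is filled with zeros. The estimator $\hat\beta$ is any measurable solution of
$$U(\beta):=\frac1n\sum_{i=1}^n\boldsymbol Z_i(Y_i-\boldsymbol Z_i^\top\beta)=0.$$

For a recipient with pattern $A$, PRIME uses the donors with $A_k\supseteq A\cup\{j\}$. With the Gaussian kernel, bandwidth $h$ and directions $v_1,\dots,v_B$, its weights are
$$w_{ijk}\propto\exp\Big\{-\frac{(\boldsymbol X_{k,A}-\boldsymbol X_{i,A})^\top\Omega(\boldsymbol X_{k,A}-\boldsymbol X_{i,A})}{2h^2}\Big\},\qquad \Omega=\frac1B\sum_{b=1}^Bv_bv_b^\top. \tag{1}$$
PRIME is a donor rule for any nonnegative kernel, preset bandwidth and law of the directions, provided that empty donor pools are handled in accordance with (D1) and (D2). The class also contains rules whose donors share only some of the recipient's covariates.

### 2.2 Imputation by balanced random cells

Least squares works when the imputation error is nearly orthogonal to every column of $Z$. Cell averaging is an orthogonal projection, so its error is orthogonal to the imputed columns. The observed columns are the obstacle. On a fixed grid with $L$ intervals per coordinate, they differ from their cell means by order $1/L$. Algorithm 1 constructs a list of partitions over which these differences average to order $1/L^2$.

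> **Algorithm 1: balanced random cells for an incomplete pattern $A$**
>
> **Input:** the data and an integer $L\ge1$.
>
> **Output:** the imputed entries of the units with pattern $A$.
>
> 1. Put $d=|A|$, $I=\{k:A_k\supseteq A\}$ and $T=L^4$. For $k\in I$, put $x_k=\boldsymbol X_{k,A}\in[-1,1]^d$ and $g_k^1=0$.
> 2. Divide $[-2,2]^d$ into $L^d$ cubes of side $4/L$. If $d=0$, there is one cube.
> 3. For $t=1,\dots,T$:
>    - partition $I$ into cells according to the cube containing $x_k+g_k^t$;
>    - let $\Pi_t$ be the operator that replaces each value by its cell mean;
>    - set $g^{t+1}=g^t+L^{-2}(x-\Pi_tx)$ and clip its entries to $[-1,1]$.
> 4. For each $i$ with $A_i=A$, draw $t_i$ uniformly from $\{1,\dots,T\}$, independently.
> 5. For $j\notin A$, let $Z_{ij}$ be the mean of the observed $X_{kj}$ in the cell of $i$ in partition $t_i$. If there are none, use the observed mean of column $j$.

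This is a donor rule. Its key property holds for every configuration of points.

**Lemma 1.** *For any points $x_k\in[-1,1]^d$, $k\in I$, the partitions in Algorithm 1 have at most $L^d$ cells each and satisfy*
$$\sum_{k\in I}\Big\|x_k-\frac1T\sum_{t=1}^T(\Pi_tx)_k\Big\|_1\le\frac{2d\,|I|}{L^2}.$$

## 3 Theoretical properties

Fix $\kappa\in(0,1/16]$. We use the following conditions.

**(C1)** The pairs $(\boldsymbol X_i,\varepsilon_i)$ are i.i.d., with $|X_{ij}|\le1$, $E(\varepsilon_i\mid\boldsymbol X_i)=0$ and $E(\varepsilon_i^2\mid\boldsymbol X_i)\le1$. The eigenvalues of $\Sigma=E\boldsymbol X_i\boldsymbol X_i^\top$ are at least $\kappa$, and $\|\beta_0\|_1\le1$.

**(C2)** The patterns are i.i.d., with $\Pr(A_i=A)=\pi_A$, and are independent of the covariates and errors.

**(C3)** $\Pr(j\in A_i)\ge\kappa$ for every $j$.

Condition (C2) is missingness completely at random. It is a special case of the mechanism allowed in [3], so our lower bounds also limit what is possible there. The upper bound is claimed only under (C2).

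Let $\mathcal P$ be the class of laws satisfying (C1). Define the risk and the exponent
$$\mathcal R(P)=E_P\min\{\|\hat\beta-\beta_0\|_1,1\},\qquad \gamma_d=\min\Big\{\frac12,\frac2{d+2}\Big\}.$$

The lower bounds use a finite family $\mathcal T$ that does not depend on $n$. Let $\xi_1,\dots,\xi_p$ be independent and uniform on $[-1,1]$, and let $\varepsilon$ be an independent random sign. Choose a *target* $j$ and a function
$$f\in\{0\}\cup\Big\{\xi_l,\ \frac{\xi_l^2+1}2,\ \frac{\xi_l^2-1}2:\ l\ne j\Big\}.$$
Set $X_j=(f+\xi_j)/2$, $X_l=\xi_l$ for $l\ne j$, and $Y=X_j+\varepsilon$. This gives fewer than $3p^2$ laws. The smallest eigenvalue of $\Sigma$ is $(3-\sqrt5)/12>1/16$ when $f=\xi_l$, and at least $1/12$ otherwise. Hence $\mathcal T\subset\mathcal P$.

**Theorem 1.** *Fix any patterns $A_1,\dots,A_n$ in which every covariate is observed at least once. Let $A$ have size $d\ge1$ and let $j\notin A$. Put $n_A=\#\{i:A_i=A\}$ and $m=\#\{k:A_k\supseteq A\cup\{j\}\}$. Then every donor rule satisfies*
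$$\max_{P\in\mathcal T}\mathcal R(P)\ \ge\ \frac{n_A}{n}\max\Big\{\frac{n^{-\gamma_d}}{600},\ \frac{(1+m)^{-\gamma_d}}{900\,d}\Big\}.$$

For random patterns, define
$$\rho_A=\min_{j\notin A}\Pr(A_1\supseteq A\cup\{j\}),\qquad \psi_n(\pi)=n^{-1/2}+\sum_{A\ne[p]}\pi_A(1+n\rho_A)^{-\gamma_{|A|}}.$$

**Theorem 2.** *There are constants $c,C>0$, depending only on $p$ and $\kappa$, such that under (C2) and (C3), for every $n$ and $\pi$,*
$$c\,\psi_n(\pi)\ \le\ \inf_{\text{donor rules}}\ \max_{P\in\mathcal T}\mathcal R(P)\ \le\ \inf_{\text{donor rules}}\ \sup_{P\in\mathcal P}\mathcal R(P)\ \le\ C\,\psi_n(\pi).$$
*The upper bound is attained by Algorithm 1 with $L=\lfloor(1+n\rho_A)^{1/(|A|+2)}\rfloor$ for pattern $A$.*

Thus the finite family $\mathcal T$ is, up to constants, as difficult as the whole class $\mathcal P$. Suppose that $\pi$ is fixed, and let $d$ be the largest size of an incomplete pattern with positive probability. If $0<\pi_{[p]}<1$, then $\psi_n(\pi)\asymp n^{-\gamma_d}$. The proof shows that this rate is also attained with $L=\lfloor n^{1/(|A|+2)}\rfloor$, which requires no knowledge of $\pi$. If $\pi_{[p]}=0$, a largest pattern has $\rho_A=0$, and $\psi_n(\pi)$ does not tend to zero.

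The next result shows that these obstructions are not caused by rare large errors.

**Theorem 3.** *Assume (C2) and (C3), with $\pi$ fixed, $\pi_{[p]}<1$, and $d$ as above. Suppose that a sequence of donor rules gives $\hat\beta-\beta_0=O_p(r_n)$ under every law in $\mathcal T$, where $r_n\to0$. Then $\pi_{[p]}>0$. If $d\ge3$, then also $\liminf_n n^{2/(d+2)}r_n>0$.*

A lasso penalty, as in the sparse version of PRIME, does not help at the tuning levels of [3]. With penalty $(\lambda_n/n)\|\beta\|_1$, the estimator satisfies $\|U(\hat\beta)\|_\infty\le\lambda_n/n$. This adds $\lambda_n/n$ to the right side of (2) below. Theorem 1 then holds with $\mathcal R(P)+\lambda_n/n$ in place of $\mathcal R(P)$, and Theorem 3 is unchanged when $\lambda_n=O(\sqrt n)$.

**Theorem 4.** *Let $p=d+1$ with $d\ge4$. Assume (C2), with $\pi_{[p]}=\theta\in(0,1)$ and $\pi_{[d]}=1-\theta$. Use the PRIME weights (1) with independent standard normal directions.*

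*(a) Let $\boldsymbol X_i$ be i.i.d. uniform on $[-1,1]^p$, with independent i.i.d. errors of mean zero and finite variance. For any $B=B_n\ge4$ and any bandwidths with $nh^4\to0$,*
$$\hat\beta\ \to\ (\beta_{01},\dots,\beta_{0d},\ \theta\beta_{0p})^\top\quad\text{in probability}.$$

*(b) If $B<d$ is fixed, then for every bandwidth sequence, $\hat\beta$ is inconsistent under some law in $\mathcal T$.*

The bandwidth condition of [3] is $h=O(n^{-l})$ with $1/4<l<1/2$, which implies $nh^4\to0$. Part (a), with all coefficients nonzero, therefore shows that Theorem 1 of [3] fails for the Gaussian kernel. That paper treats this kernel as admissible and uses it in its proof.

## 4 Examples

The following statements are consequences of the theorems; no simulation is involved.

### 4.1 Scenario 1: One incomplete covariate

Suppose that half of the units are complete and the other half lack only the last covariate. A donor rule can attain the root-$n$ rate over $\mathcal P$ exactly when $p\le3$. For $p\ge4$, every donor rule has a worse worst-case rate than deleting the incomplete rows.

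Theorem 1 also applies when $p$ grows. With exactly half of the rows incomplete and $p\ge3$, risk at most $\delta$ on $\mathcal T$ requires
$$n\ge(1200\,\delta)^{-(p+1)/2}.$$
For fixed $\delta<1/1200$, this is exponential in $p$.

### 4.2 Scenario 2: Individual-specific patterns

If entries are missing independently with a fixed probability in $(0,1)$ and $p\ge3$, the optimal rate is $n^{-2/(p+1)}$. It is determined by the rows that lack a single entry.

The patterns simulated in [3] have $p=12$ and include both complete rows and rows with one missing entry. If these patterns are assigned completely at random with fixed positive probabilities, the optimal rate is $n^{-2/13}$.

### 4.3 Scenario 3: Few or no complete cases

Let $p=3$. Suppose that a row is complete with probability $\theta\le1/2$ and otherwise lacks one uniformly chosen entry. The optimal risk of a donor rule has order $(1+n\theta)^{-1/2}$, uniformly in $\theta$.

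Every pair of covariates is nevertheless observed with probability at least $1/3$. Estimating $\Sigma$ and $E\boldsymbol X_iY_i$ entry by entry therefore gives a root-$n$ estimator even when $\theta=0$. In the worst case, donor rules gain nothing in order from the partially overlapping records, although they are allowed to use them.

## 5 Conclusions

Under (C1)–(C3), the best worst-case error of least squares after donor averaging has order $\psi_n(\pi)$. No choice of projections or weights satisfying (D1) and (D2) improves this order, and balanced random cells attain it without smoothness.

The lower bounds concern this class of procedures. They do not cover signed weights, row reweighting, or bias correction after imputation. Nor do they cover weights trained on the response or on the column being imputed, as in predictive mean matching or cross-validation. A method that avoids the curse of dimensionality must leave the class in some such way.

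## Appendix

### Proof of Lemma 1

Use the Frobenius inner product on $|I|\times d$ arrays, and put $u^t=x-\Pi_tx$. Since $\Pi_t$ is an orthogonal projection, $\|u^t\|^2\le d|I|$. The inequality $\langle a,b\rangle\le\|a+b\|^2/4$ gives
$$\langle g^t,u^t\rangle=\langle g^t-\Pi_tg^t,\ x-\Pi_tx\rangle\le\frac14\big\|(x+g^t)-\Pi_t(x+g^t)\big\|^2\le\frac{d|I|}{L^2}.$$
The last step holds because numbers in an interval of length $4/L$ have variance at most $4/L^2$.

Let $g$ be any array with entries in $[-1,1]$. Clipping does not increase the distance to $g$, so
$$\|g^{t+1}-g\|^2\le\|g^t-g\|^2-2L^{-2}\langle g-g^t,u^t\rangle+L^{-4}d|I|.$$
Summing over $t\le T=L^4$ gives $\sum_t\langle g-g^t,u^t\rangle\le L^2d|I|$. Hence $\langle g,T^{-1}\sum_tu^t\rangle\le2d|I|/L^2$. Take $g$ to be the entrywise sign of $\sum_tu^t$. ∎

### Proof of Theorem 1

Assume $n_A\ge1$ and put $r=\max_{\mathcal T}\mathcal R(P)$. Realize all laws in $\mathcal T$ with the same variables $\xi_{kl}$, errors and seed. From now on $\xi_l$ denotes the column $(\xi_{kl})_{k\le n}$, and $U_l$ denotes coordinate $l$ of $U(\beta_0)$.

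We have $U(\beta_0)=n^{-1}Z^\top Z(\hat\beta-\beta_0)$ and $|Z_{il}|\le1$. Also $|U_l|\le3$ on $\mathcal T$. Therefore
$$|U_l|\le3\min\{\|\hat\beta-\beta_0\|_1,1\}, \tag{2}$$
and $E|U_l|\le3r$.

**Step 1: three consequences of small risk.** For each $j$, let $\mathcal M_j=\{i:j\notin A_i\}$. Let $\mathcal F_j$ be generated by the patterns, the seed and the columns $\xi_l$, $l\ne j$. By (D2), the weights of a unit $i\in\mathcal M_j$, and its entries $Z_{il}$ for $l\ne j$, are $\mathcal F_j$-measurable and are the same under all laws with target $j$. Using these weights, define
$$V_j=\frac1n\sum_{i\in\mathcal M_j}\sum_kw_{ijk}^2.$$
For the target $j$ under consideration, write
$$\langle u,v\rangle=\frac1n\sum_{i\in\mathcal M_j}u_iv_i,\qquad (Su)_i=\sum_kw_{ijk}u_k,\qquad Du=u-Su.$$
Then
$$U_l=\langle Z_{\cdot l},DX_{\cdot j}\rangle+\frac1n\sum_{i=1}^nZ_{il}\varepsilon_i, \tag{3}$$
and the last term has mean zero given the covariates, patterns and seed.

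Let $l\ne j$. Since $w_{iji}=0$ and $E\xi_{kj}^2=1/3$,
$$E(U_j\mid\mathcal F_j)=-\frac{V_j}{12}\quad\text{if }f=0,\qquad E(U_l\mid\mathcal F_j)=\frac12\langle Z_{\cdot l},D\xi_l\rangle\quad\text{if }f=\xi_l. \tag{4}$$
The choices $f=(\xi_l^2\pm1)/2$ give the columns $X^\pm=\xi_l^2/4+\xi_j/2\pm1/4$. As $S1=1$,
$$\langle SX^+,DX^+\rangle-\langle SX^-,DX^-\rangle=\frac18\langle1,D\xi_l^2\rangle+\frac14\langle1,D\xi_j\rangle. \tag{5}$$
The last term has mean zero given $\mathcal F_j$. Thus, for every $j$ and $l\ne j$,
$$EV_j\le36r,\qquad |E\langle Z_{\cdot l},D\xi_l\rangle|\le6r,\qquad |E\langle1,D\xi_l^2\rangle|\le48r. \tag{6}$$

**Step 2: the weights must be local.** For $i\in\mathcal M_j\setminus\mathcal M_l$ we have $Z_{il}=\xi_{il}$. Completing the square for these units gives
$$2\langle Z_{\cdot l},D\xi_l\rangle-\langle1,D\xi_l^2\rangle=Q_{jl}+\Delta_{jl}, \tag{7}$$
where
$$Q_{jl}=\frac1n\sum_{i\in\mathcal M_j\setminus\mathcal M_l}\sum_kw_{ijk}(\xi_{kl}-\xi_{il})^2,$$
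$$\Delta_{jl}=\frac1n\sum_{i\in\mathcal M_j\cap\mathcal M_l}\big\{2Z_{il}\xi_{il}+(S\xi_l^2)_i-\xi_{il}^2\big\}-\frac2n\sum_{i\in\mathcal M_j\cap\mathcal M_l}Z_{il}(S\xi_l)_i. \tag{8}$$

The weights in (8) use neither column $j$ nor column $l$. In particular, they are the same under targets $j$ and $l$. Condition on the patterns, the seed and the remaining columns. The first sum in (8) has mean zero. For the second, use $2|Z_{il}(S\xi_l)_i|\le Z_{il}^2+(S\xi_l)_i^2$. The right side has conditional mean $\frac13\sum_k(w_{ilk}^2+w_{ijk}^2)$.

Consequently $|E\Delta_{jl}|\le(EV_l+EV_j)/3\le24r$. By (6) and (7),
$$EQ_{jl}\le84r. \tag{9}$$

**Step 3: the case $d\ge2$.** Take $A$ and $j$ as in the theorem, and let $K$ be a set of units that observe $j$. Put $\delta_{ik}=d^{-1}\sum_{l\in A}(\xi_{kl}-\xi_{il})^2$. For $\tau>0$, define
$$N=\frac1n\#\{(i,k):A_i=A,\ k\in K,\ \delta_{ik}\le\tau\},\qquad \omega=\frac1n\sum_{i:A_i=A}\sum_{k\notin K}w_{ijk}.$$
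Split the total weight among distant donors, close donors in $K$, and donors outside $K$. Nonnegativity and Cauchy–Schwarz give
$$\frac{n_A}n\le\frac1{d\tau}\sum_{l\in A}Q_{jl}+\sqrt{V_jN}+\omega. \tag{10}$$

A ball of radius $\sqrt{d\tau}$ in $\mathbb R^d$ has volume at most $(18\tau)^{d/2}$. Dividing by $2^d$ gives
$$EN\le\frac{n_A}n|K|(5\tau)^{d/2}. \tag{11}$$
Choose $5\tau=s:=(1+|K|)^{-2/(d+2)}$, so that $|K|s^{d/2}\le1/s$. Put $y=nr/(n_As)$. Taking expectations in (10) and using (6), (9) and (11), we obtain
$$1\le420y+6\sqrt y+\frac n{n_A}E\omega. \tag{12}$$

First let $K$ contain all units that observe $j$. Then $\omega=0$ and $1+|K|\le n$. Inequality (12) forces $y\ge1/600$, which is the first bound.

Next let $K=\{k:A_k\supseteq A\cup\{j\}\}$. A donor $k\notin K$ lacks some $l\in A$. The unobserved $\xi_{kl}$ is independent of $(w_{ijk},\xi_{il})$, so $E\{w_{ijk}(\xi_{kl}-\xi_{il})^2\}\ge Ew_{ijk}/3$. Hence
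$$E\omega\le3\sum_{l\in A}EQ_{jl}. \tag{13}$$
By (9) this is at most $252dr$. Since $s\le1$, (12) gives $1\le(420+252d)y+6\sqrt y$. Thus $y\ge1/(900d)$, which is the second bound.

**Step 4: the case $d=1$.** A linear form $F=\sum_kb_k\xi_{kj}$ with fixed coefficients satisfies $EF^2=\|b\|_2^2/3$ and $EF^4\le3(EF^2)^2$. Hölder's inequality therefore gives
$$E|F|\ge\|b\|_2/3. \tag{14}$$

Let $A=\{l\}$, and let $K$ be the set of $m$ units observing both $l$ and $j$. Put $b_k=n^{-1}\sum_{i\in\mathcal M_j}Z_{il}w_{ijk}$. Under $f=0$, the conditional mean of $U_l$ given $\mathcal F_j$ and $(\xi_{kj})_{k\in K}$ is $-\frac12\sum_{k\in K}b_k\xi_{kj}$. By Jensen's inequality, (2) and (14),
$$E\Big(\sum_{k\in K}b_k^2\Big)^{1/2}\le18r.$$

For $k\notin K$, either $b_k=0$ or $\xi_{kl}$ is unobserved and independent of $b_k$. Hence
$$E\langle Z_{\cdot l},S\xi_l\rangle=\sum_{k\in K}E(b_k\xi_{kl})\le18r\sqrt m.$$
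On the other hand, $E\langle Z_{\cdot l},\xi_l\rangle=|\mathcal M_j\setminus\mathcal M_l|/(3n)\ge n_A/(3n)$. With (6), this gives
$$\frac{n_A}n\le(18+54\sqrt m)\,r\le60r\sqrt{1+m}.$$
Since $1+m\le n$, both bounds follow. ∎

### Proof of Theorem 2

Constants $C$ below depend only on $p$ and $\kappa$.

**Lower bound.** Let $r=\max_{\mathcal T}\mathcal R(P)$, now with random patterns. Take a law with target $j$, and let $l\ne j$. The errors are symmetric, so (2), (3) and (14) give
$$3r\ge E\Big|\frac1n\sum_{i:\,l\in A_i}\xi_{il}\varepsilon_i\Big|\ge\frac{E\sqrt{\#\{i:l\in A_i\}}}{3n}\ge\frac\kappa{3\sqrt n}.$$
This accounts for the term $n^{-1/2}$. It also accounts for $A=\emptyset$, because $\rho_\emptyset\ge\kappa$.

For any other incomplete $A$, choose $j$ attaining $\rho_A$. Given $A_1=A$, the count $m$ is binomial with parameters $n-1$ and $\rho_A$. Exchangeability and Jensen's inequality give
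$$E\Big\{\frac{n_A}n(1+m)^{-\gamma_{|A|}}\Big\}\ge\pi_A(1+n\rho_A)^{-\gamma_{|A|}}.$$
Apply Theorem 1 conditionally on the patterns, bounding the maximum over $\mathcal T$ by the sum. Some column is empty with probability at most $p(1-\kappa)^n$. Thus
$$2700p^3r\ge\pi_A(1+n\rho_A)^{-\gamma_{|A|}}-p(1-\kappa)^n.$$
The subtracted term is at most $Cn^{-1/2}$, and hence at most $Cr$. Summing over $A$ proves the lower bound.

**Upper bound.** Fix an incomplete pattern $A$ with $\pi_A>0$ and size $d$. For $j\notin A$ and $l\in[p]$, put
$$G^A_{lj}=\frac1n\sum_{i:A_i=A}Z_{il}(X_{ij}-Z_{ij}).$$
We first show that
$$E|G^A_{lj}|\le C\psi_n(\pi). \tag{15}$$
If $n\rho_A<1$, this follows from $E|G^A_{lj}|\le2\pi_A$. So assume $n\rho_A\ge1$.

Put $q=\Pr(A_1\supseteq A)$, $a=\pi_A/q$ and $b=\rho_A/q$. In Steps 1 and 2, condition on the full covariate matrix and on the set $I$. The partitions are then fixed, and the patterns in $I$ are i.i.d. Each equals $A$ with probability $a$, and contains any given $u\notin A$ with probability at least $b$.

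**Step 1: sampling error within a cell.** Let $\mathcal C$ be a cell of size $s$, and let $u\notin A$. Let $e_{\mathcal Cu}$ be the mean of the observed $X_{ku}$ in $\mathcal C$ minus the mean of all $X_{ku}$ in $\mathcal C$. Set it to zero if none is observed.

Condition further on the event that all units in a given set $J\subseteq\mathcal C$ have pattern $A$, where $|J|\in\{1,2\}$. The number $N$ of donors is binomial, with $s-|J|$ trials and success probability at least $b$. Therefore
$$E\frac{1\{N\ge1\}}N\le E\frac2{N+1}\le\frac2{b(s-|J|+1)}\le\frac4{bs}.$$
Given $N\ge1$, the donors are a simple random sample from $\mathcal C\setminus J$. Their mean has variance at most $1/N$, and its bias for the full cell mean is at most $2|J|/s$. Writing $E_J$ for the conditional expectation, we get
$$|E_Je_{\mathcal Cu}|\le\frac{2|J|}s,\qquad E_Je_{\mathcal Cu}^2\le\frac{20}{bs}. \tag{16}$$
When $|J|=1$, the probability of no donor is at most $(1-b)^{s-1}\le1/(bs)$.

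**Step 2: expansion around the full cell means.** We may draw $t_i$ for every $i\in I$, independently of the patterns. For $u\notin A$, put $\tilde Z_{iu}=(\Pi_{t_i}X_{\cdot u})_i$, and let $e_{iu}=e_{\mathcal Cu}$ for the cell selected by $i$. For $u\in A$, put $\tilde Z_{iu}=X_{iu}$ and $e_{iu}=0$.

For a recipient, $Z_{iu}=\tilde Z_{iu}+e_{iu}$ unless its cell has no donor for $u$. Both sides always lie in $[-1,1]$. Each partition has at most $L^d$ cells, so making this substitution in $G^A_{lj}$ causes an expected absolute error of at most $8aL^d/(nb)$. The summand becomes
$$\tilde Z_{il}(X_{ij}-\tilde Z_{ij})-\tilde Z_{il}e_{ij}+(X_{ij}-\tilde Z_{ij})e_{il}-e_{il}e_{ij}. \tag{17}$$

*The first term.* After multiplication by $1\{A_i=A\}$, these terms are independent over $i$ and bounded by 2. Their contribution has standard deviation at most $2/\sqrt n$. If $l\notin A$, its mean is zero, because $\Pi_tX_{\cdot l}$ is orthogonal to $X_{\cdot j}-\Pi_tX_{\cdot j}$ on $I$. If $l\in A$, symmetry of $\Pi_t$ shows that its mean is
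$$\frac an\sum_{i\in I}X_{ij}\Big\{x_{il}-\frac1T\sum_t(\Pi_tx)_{il}\Big\}.$$
By Lemma 1, this is at most $2da|I|/(nL^2)$ in absolute value.

*The last term.* By (16) and Cauchy–Schwarz, its expected absolute contribution is at most $20aL^d/(nb)$.

*The two middle terms.* Each is either zero or contributes
$$\frac1n\sum_{i\in I}1\{A_i=A\}\,c_i(t_i)\,e_{iu}$$
for some $u\notin A$ and fixed numbers $|c_i(t)|\le2$. Given the patterns, the summands are independent and bounded by 4. Replacing the sum by its mean over the $t_i$ therefore costs at most $4/\sqrt n$.

What remains is the average over $t$ of
$$H_t=\frac1n\sum_{\mathcal C}e_{\mathcal Cu}R_{\mathcal C},\qquad R_{\mathcal C}=\sum_{i\in\mathcal C}1\{A_i=A\}c_i(t),$$
where $\mathcal C$ runs over the cells of partition $t$. Expand $R_{\mathcal C}$ and $R_{\mathcal C}^2$, and use (16) together with $|e_{\mathcal Cu}|\le2$. This gives
$$|E(e_{\mathcal Cu}R_{\mathcal C})|\le4a,\qquad E(e_{\mathcal Cu}^2R_{\mathcal C}^2)\le16as+\frac{80a^2s}b.$$
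Different cells of one partition are independent, so
$$E|H_t|\le\frac{4aL^d}n+\frac1n\sqrt{|I|\,(16a+80a^2/b)}.$$

Now remove the conditioning. Since $E|I|=nq$ and $a/b=\pi_A/\rho_A$, the bounds for the terms in (17) combine to give
$$E|G^A_{lj}|\le C\Big[n^{-1/2}+\pi_A\Big\{\frac d{L^2}+\frac{L^d}{n\rho_A}+\frac1{\sqrt{n\rho_A}}\Big\}\Big].$$
The stated choice of $L$ proves (15).

**Step 3: inversion of the normal equations.** Summing (15) over patterns shows that $G=n^{-1}Z^\top(X-Z)$ satisfies $E\|G\|_{\rm op}\le C\psi_n(\pi)$. Also $E\|n^{-1}Z^\top\varepsilon\|_2\le\sqrt{p/n}$. Hence $U(\beta_0)=G\beta_0+n^{-1}Z^\top\varepsilon$ satisfies
$$E\|U(\beta_0)\|_2\le C\psi_n(\pi).$$

Let $X^0$ be the covariate matrix with missing entries set to zero. Let $\Lambda$ be diagonal with entries $\Pr(l\in A_1)$. Then
$$(n^{-1}X^{0\top}Z)_{lj}=\frac1n\sum_{i:\,l\in A_i}X_{il}X_{ij}-\sum_{A:\,l\in A,\,j\notin A}G^A_{lj}.$$
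The first term is a bounded i.i.d. average with mean $(\Lambda\Sigma)_{lj}$. By (15) and Markov's inequality,
$$\|n^{-1}X^{0\top}Z-\Lambda\Sigma\|_{\rm op}\le\kappa^2/2$$
outside an event of probability at most $C\psi_n(\pi)$.

The smallest singular value of $\Lambda\Sigma$ is at least $\kappa^2$, and $\|X^0\|_{\rm op}\le\sqrt{np}$. Outside the exceptional event, every vector $v$ therefore satisfies $\sqrt{p/n}\,\|Zv\|_2\ge\kappa^2\|v\|_2/2$. The eigenvalues of $Z^\top Z/n$ are then at least $\kappa^4/(4p)$, so $\|\hat\beta-\beta_0\|_1\le C\|U(\beta_0)\|_2$. On the exceptional event the loss is at most 1. This proves the upper bound. ∎

### Proof of Theorem 3

Replacing $r_n$ by $r_n+n^{-1/2}$ affects neither conclusion, so assume $r_n\ge n^{-1/2}$. We discard the event that some column is empty, whose probability tends to zero. We use the notation of the proof of Theorem 1. By (2) and (3), $\langle Z_{\cdot l},DX_{\cdot j}\rangle=O_p(r_n)$ for all $l$, under every law with target $j$.

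We use the following case of the Carbery–Wright inequality [14]. If $F$ is a nonzero polynomial of degree at most two in any number of independent uniform variables, then
$$\Pr\{|F|\le\delta(EF^2)^{1/2}\}\le C\sqrt\delta\qquad(\delta>0),$$
with an absolute constant $C$. Choose $\delta$ so that the right side is $1/2$. If $F_n$ is such a polynomial in $\xi_j$ with $\mathcal F_j$-measurable coefficients, it follows that
$$F_n=O_p(r_n)\quad\Longrightarrow\quad E(F_n^2\mid\mathcal F_j)=O_p(r_n^2).$$

Apply this to the first term of (3) and to (5). Their conditional means, computed in (4) and (5), show that for all $j$ and $l\ne j$,
$$V_j,\quad\langle Z_{\cdot l},D\xi_l\rangle,\quad\langle1,D\xi_l^2\rangle\quad\text{are }O_p(r_n).$$
Put $c_k=n^{-1}\sum_{i\in\mathcal M_j}w_{ijk}$. The conditional variance of (5) is at least $\sum_kc_k^2/48$, so $\sum_kc_k^2=O_p(r_n^2)$.

Condition as in the discussion of (8). The first sum there is centred, and its variance is at most $C(n^{-1}+\sum_kc_k^2)$. Here we use nonnegativity of the weights, which ensures that restricting to $\mathcal M_j\cap\mathcal M_l$ can only decrease $c_k$. The second term of (8) has conditional expected absolute value at most $(V_j+V_l)/3$. Hence $\Delta_{jl}=O_p(r_n)$, and (7) gives
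$$Q_{jl}=O_p(r_n).$$
Since $0\le Q_{jl}\le4$, it also follows that
$$EQ_{jl}\to0. \tag{18}$$

Let $A$ be an incomplete pattern of size $d$ with $\pi_A>0$, and let $j\notin A$. Suppose that $\pi_{[p]}=0$. Then $d\ge1$ by (C3), and $K=\{k:A_k\supseteq A\cup\{j\}\}$ is almost surely empty. Thus $\omega=n_A/n$ and $E\omega\to\pi_A$. This contradicts (13) and (18).

Finally, let $d\ge3$. Take $K$ to be all units observing $j$, and take $\tau=n^{-2/(d+2)}$. By (11), $N=O_p(1/\tau)$. Inequality (10) becomes
$$\pi_A+o_p(1)\le O_p\big(r_n/\tau+\sqrt{r_n/\tau}\big).$$
So $r_n/\tau$ cannot tend to zero along any subsequence. ∎

### Proof of Theorem 4

Write $W_k=\boldsymbol X_{k,[d]}$.

**(a)** By passing to subsequences, we may assume that $B$ is constant or tends to infinity. In the second case $\Omega$ converges in probability to the identity. In either case we may take its rank $\nu=\min(B,d)\ge4$ to be constant.

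Fix a recipient $i$, and condition on the patterns, $\Omega$ and $W_i$. For large $n$, outside an event of arbitrarily small probability, the following hold:

- there are at least $\theta n/2$ donors;
- the nonzero eigenvalues of $\Omega$ lie in a fixed compact subset of $(0,\infty)$;
- $W_i$ lies in a fixed compact subset of the open cube.

The projection of $W_k-W_i$ onto the range of $\Omega$ then has a density that is bounded above, and bounded below near zero. The squared distances $R_k=(W_k-W_i)^\top\Omega(W_k-W_i)$ are therefore i.i.d. with density at most $Cu^{\nu/2-1}$, and $\Pr(R_k\le u)\ge cu^{\nu/2}$ for small $u$. Their minimum $R_*$, attained at a donor $k(i)$, is $O_p(n^{-2/\nu})$.

Given $R_*$ and $k(i)$, the other distances are i.i.d. conditioned to exceed $R_*$. For small $R_*$, that event has probability at least $1/2$. By (1),
$$\begin{aligned}
E\{1-w_{i,p,k(i)}\mid R_*,k(i)\}&\le2Cn\int_0^\infty e^{-u/(2h^2)}(R_*+u)^{\nu/2-1}\,du\\
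&=O\big(nh^2R_*^{\nu/2-1}+nh^\nu\big)=O_p\big(n^{2/\nu}h^2+nh^\nu\big).
\end{aligned}$$
This tends to zero because $\nu\ge4$ and $nh^4\to0$. By boundedness, $E|Z_{ip}-X_{k(i),p}|\to0$.

If two distinct recipients have the same nearest donor, their $\Omega$-distance is at most the sum of their nearest-donor distances. That sum is $o_p(1)$, so the probability of sharing the nearest donor tends to zero.

The last column is independent of the $W_k$, the patterns and $\Omega$. Chebyshev's inequality now shows that the average of $Z_{ip}^2$ over recipients tends to $1/3$. It also shows that the average of $Z_{ip}X_{il}$ over recipients tends to zero for each $l\le p$. Therefore, in probability,
$$\frac{Z^\top Z}n\to\frac13\operatorname{diag}(1,\dots,1),\qquad \frac{Z^\top X}n\to\frac13\operatorname{diag}(1,\dots,1,\theta),\qquad \frac{Z^\top\varepsilon}n\to0.$$
This proves (a).

**(b)** Suppose that PRIME is consistent under every law in $\mathcal T$. As $\mathcal T$ is finite, there is a common rate $r_n\to0$. Then (18) gives $\sum_{l\le d}EQ_{pl}\to0$.

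Let $\Gamma$ be the $B\times d$ matrix of directions. The weights of recipient $i$ depend on $W_i$ only through $\Gamma W_i$. Under target $p$, the $W_k$ are independent and uniform on the cube. Conditioning on the patterns, $\Gamma$, $\Gamma W_i$ and the donors' covariates gives
$$E\sum_kw_{ipk}\|W_k-W_i\|_2^2\ \ge\ E\operatorname{tr}\operatorname{Cov}(W_i\mid\Gamma,\Gamma W_i)=:c_0.$$
The constant $c_0$ does not depend on $n$. It is positive because $B<d$, so the conditional law is almost surely uniform on a section of the cube of positive dimension. Hence $\liminf_n\sum_{l\le d}EQ_{pl}\ge(1-\theta)c_0>0$, a contradiction. ∎
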